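# Split, Select, and Share: Sharp Asymptotic Error Bounds for One-Message Differentially Private Set Intersection Cardinality Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bob sends Alice one differentially private message of $c$ bits, from which she estimates the size of the intersection of their sets. For every fixed privacy parameter $\epsilon$ and large sets in a much larger universe, we determine the least possible mean squared error, including its leading constant. The result assumes that the intersection size is roughly known in advance, to a precision coarser than the final error, and is at most a fixed fraction, less than one, of the smaller set size. The optimum is the value of an explicit two-variable program. We attain it with pure differential privacy, and show that $(\epsilon,\delta)$-privacy does no better when $\delta$ is at most the reciprocal of the size of Alice's set. Without advance knowledge, and whenever vanishing relative error is possible, our bounds match for very unequal set sizes and always agree within a factor $(2+e^\epsilon)/3$. The results are asymptotic, and the constants in our running times are large.

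## 1 INTRODUCTION

Two organizations may wish to count their common customers without exposing any one of them. Cryptographic protocols return the exact count, but they are costly on large sets, and an exact answer can itself identify an individual. Differential privacy offers an alternative: one party publishes a short noisy summary, and the other estimates the count from it.

The Split, Count, and Share protocol of Purcell, Li and Ng [2023] takes this approach. Bob sends $r$ noisy counters describing his set $B$. The message is $(\epsilon,\delta)$-differentially private, and Alice's estimate of $|A\cap B|$ has variance at least about
$$\frac{|A||B|}{r}+\frac{8|A|\log(1.25/\delta)}{\epsilon^2}.$$
Their first open question is whether another efficient protocol can be more accurate.

We describe the *Split, Select, and Share* protocol, in which Bob privately selects one split that is correlated with his set and sends its name. It has $\delta=0$. If $|B|\le b$ and the message has $c$ bits, then as $b,c\to\infty$ with $\epsilon$ fixed, its mean squared error is at most
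$$(1+o(1))\,|A|\max\left\{\frac{b}{2c\log 2},\ \frac1{\epsilon^2}\right\}.$$

Our main result, Theorem 8, identifies the exact limit for one-message protocols. Let $a$ and $b$ bound the set sizes, and suppose the intersection size is promised to be close to $k$. Write $d$ for binary relative entropy. The minimax mean squared error is asymptotic to
$$V=\min_{0<p_0<p_1<1}\frac{(a-k)\,p_0(1-p_0)+k(1-k/b)\,p_1(1-p_1)}{(p_1-p_0)^2},\tag{1}$$
where the minimum is subject to
$$\max\left\{\frac{p_1}{p_0},\frac{1-p_0}{1-p_1}\right\}\le e^\epsilon,\qquad b\,d(p_1\|p_0)-a\,d\!\left(p_0+\tfrac ka(p_1-p_0)\,\Big\|\,p_0\right)\le c\log 2 .$$
This holds when $k/\min(a,b)$ stays away from $1$, the width of the promise is small compared with $k$ and large compared with $\sqrt V$, the universe is much larger than the sets, and $\delta\le1/a$. Corollary 9 removes the promise, at the price of a small gap when the set sizes are comparable.

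## 2 RELATED WORK

We know of no earlier result that determines the leading constant of the error under both a privacy and a communication constraint.

### 2.1 PRIVATE SET SUMMARIES

Randomized response [Warner, 1965] on the whole universe gives variance $|A|e^\epsilon/(e^\epsilon-1)^2$. Lower bounds of order $\sqrt n$ for two-party private inner products of length $n$ are due to McGregor et al. [2010] and Haitner et al. [2022]. Private sketches for set and join sizes include those of Pagh and Stausholm [2021], Hehir et al. [2023] and Pagh and Sejer [2026].

Patel et al. [2024] match the membership error of randomized response using $\epsilon$ nats per element. For counting, we match its variance using asymptotically $\epsilon\tanh(\epsilon/2)$ nats per element.

### 2.2 ESTIMATION WITH LIMITED COMMUNICATION

Without privacy, Pagh et al. [2014] studied the optimal order of the space needed to summarize intersections. Guo and Li [2026] showed that relative entropy governs the space per key for membership testing.

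Estimation from compressed data goes back to Zhang and Berger [1988]. The closest work to ours is that of Hadar et al. [2019], on estimating a correlation $\rho$ from $C$ nats without privacy. They found the exact worst-case constant and placed the local risk between $(1-|\rho|)^2/(2C)$ and $(1-\rho^2)^2/(2C)$. Their protocol sends the index of a maximum and shortens it by binning [Wyner and Ziv, 1976]. We adapt both ideas.

Our lower bound conditions on a prefix of one input and a suffix of the other, as in the direct-sum arguments of Barak et al. [2010]. Its last step follows Nishiyama and Sason [2020], who used an integral identity to show that two-point distributions minimize relative entropy for given means and variances.

### 2.3 COMPRESSING PRIVATE MECHANISMS

Selecting a public random candidate is a standard way to compress a private mechanism [Feldman and Talwar, 2021; Shah et al., 2022; Liu et al., 2024]. Hillebrand et al. [2025] apply it to sparse vectors. As with the exponential mechanism [McSherry and Talwar, 2007], the generic pure-privacy guarantee loses a factor of two in $\epsilon$. A sharp constant cannot absorb that loss. We avoid it by making the normalizing constant nearly the same for every input, including oversized ones.

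## 3 SPLIT, SELECT, AND SHARE

Alice holds $A\subset[N]$ and Bob holds $B\subset[N]$. Put $K=|A\cap B|$. The parties share a public random string and public size bounds $a,b$. Bob sends one of at most $2^c$ messages, and Alice outputs an estimate $\hat K$. Logarithms are natural, and $C=c\log2$.

Privacy is required for all sets $B$, of any size (Definition 10). Accuracy is required only when $|A|\le a$ and $|B|\le b$. Unlike Purcell et al., we do not disclose $|B|$.

### 3.1 DESCRIPTION

**(Negotiate)** The parties fix $0<p_0<p_1<1$ such that
$$\gamma:=\max\left\{\log\frac{p_1}{p_0},\ \log\frac{1-p_0}{1-p_1}\right\}<\epsilon,$$
a large integer $m$, and a number of blocks $r\le b/m$. They set
$$\zeta=\frac{\epsilon-\gamma}4,\quad D=d(p_1\|p_0),\quad \sigma=\frac{rm}b,\quad n=m^3,\quad W=e^{mD+m^{0.9}},\quad T=\lceil m^{12}W\rceil .$$
They fix the *splits* $E_1,\dots,E_T\subset[n]$ given by Lemma 11.

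A public random hash assigns independent *positions* to the elements of $[N]$. With probability $1-\sigma$ an element is dropped. Otherwise it receives a uniform block $i\in[r]$ and a uniform slot in $[n]$. Bob privately draws independent integers $G,G'$, each taking the value $g$ with probability proportional to $e^{-\zeta|g|}$.

**Split** Bob adds $\max(0,b-|B|+G)$ dummy elements, drawing their positions privately from the same distribution. Call the padded set $B^+$ and its size $b'$. Let $S_i\subset[n]$ be the set of slots that $B^+$ occupies in block $i$.

**Select** For $S\subset[n]$ with $|S|=\ell$, define
$$w_j(S)=\alpha_\ell\min\{\Lambda_\ell(|S\cap E_j|),W\}+1-\alpha_\ell,$$
where
$$\Lambda_\ell(y)=\left(\frac{p_1}{p_0}\right)^{y}\left(\frac{1-p_1}{1-p_0}\right)^{\ell-y},\qquad \alpha_\ell=\frac1{1+e^{\zeta(\ell-m-m^{3/4})}} .$$
Independently in each block, Bob selects $J_i=j$ with probability proportional to $w_j(S_i)$.

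An element of block $i$ is *marked* if its slot is in $E_{J_i}$. Its *score* is
$$f(x)=\mathbf 1\{x\text{ is marked}\}-|E_{J_i}|/n.$$
Dropped elements have score $0$.

**Share** Let $\Sigma_1=\sum_{x\in B^+}f(x)$. Bob sends $J_1,\dots,J_r$ and the integer $M=\lfloor\Sigma_1\rfloor+G'$, clipped to $[1,2rm]$.

**(Estimate)** Alice outputs
$$\hat K=\frac bM\sum_{x\in A}f(x),$$
clipped to $[0,\min(|A|,b)]$.

### 3.2 MOTIVATION

The selected splits mark about a fraction $p_1$ of Bob's retained elements and a fraction $p_0$ of the others. Naming them costs about $D$ nats per retained element.

Elements of $A\setminus B$ have scores of mean zero. The scores of $A\cap B$ are a sample without replacement from the scores of $B^+$, whose total Alice nearly knows. This explains both the estimator and the factor $1-k/b$ in (1). The subtracted relative entropy in (1) arises because Alice can use her own set to help identify the selected splits.

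### 3.3 ADDITIONAL NOTATION

Put $\lambda=e^\epsilon$ and $s=1/(\lambda-1)$. For a pair $v=(v_0,v_1)$, let
$$\nu_v(t)=(1-t)v_0+tv_1+t(1-t).$$
Call $v$ *admissible* if $\nu_v(-s)\ge0$ and $\nu_v(1+s)\ge0$. Equivalently,
$$\lambda v_0-v_1\ge\lambda s\qquad\text{and}\qquad\lambda v_1-v_0\ge\lambda s.$$
Call it *strictly admissible* if both inequalities are strict. For $0\le k\le\min(a,b)$, define
$$\omega(t)=b(1-t)-(k-at)_+=(b-k)(1-t)+\min\{(a-k)t,\ k(1-t)\},$$
$$D(v)=\int_0^1\frac{1-t}{\nu_v(t)}\,dt,\qquad \Gamma(v)=\int_0^1\frac{\omega(t)}{\nu_v(t)}\,dt,\qquad \mathcal V(v)=(a-k)v_0+k(1-k/b)v_1 .$$

**Lemma 1.** *Admissible pairs correspond to the pairs $(p_0,p_1)$ with $\gamma\le\epsilon$ through $v_i=p_i(1-p_i)/(p_1-p_0)^2$. Strict admissibility corresponds to $\gamma<\epsilon$. Under this correspondence $D(v)=d(p_1\|p_0)$, and (1) becomes*
$$V=\min\{\mathcal V(v): v\text{ admissible},\ \Gamma(v)\le C\}.$$
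*Every admissible $v$ satisfies $v_0,v_1\ge\lambda s^2$ and $1/\lambda\le v_1/v_0\le\lambda$.*

*Proof.* Admissibility says that $\nu_v(t)=(t+u_0)(1+u_1-t)$ with $u_0,u_1\ge s$. Put $p_t=(t+u_0)/(1+u_0+u_1)$. Then $\nu_v(t)=p_t(1-p_t)/(p_1-p_0)^2$, and the two ratios defining $\gamma$ are $1+1/u_0$ and $1+1/u_1$.

The second derivative of $t\mapsto d(p_t\|p_0)$ is $1/\nu_v(t)$, so
$$d(p_\theta\|p_0)=\int_0^\theta\frac{\theta-t}{\nu_v(t)}\,dt.$$
Taking $\theta=1$ and $\theta=k/a$ identifies $D(v)$ and $\Gamma(v)$. The last claims follow from $v_0=u_0(1+u_1)$ and $v_1=u_1(1+u_0)$. □

Fix $\epsilon$ and $\kappa>0$, and suppose $k\le(1-\kappa)\min(a,b)$. Then, for admissible $v$ and $t\in[0,1]$,
$$\nu_v(t)\asymp v_0,\qquad\Gamma(v)\asymp bD(v)\asymp b/v_0,\qquad \mathcal V(v)\asymp av_0,\qquad V\asymp a(1+b/C).\tag{2}$$
We will also use *rescaling*. For $0<\eta\le1$, the pair $(1+\eta)v$ is strictly admissible, and its values of $D$ and $\Gamma$ are smaller than those of $v$ by a factor $1-\Omega(\eta)$.

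### 3.4 COMPLEXITY

The message takes $r\log T+\log(2rm)$ nats. For fixed $p_0,p_1,\epsilon,m$, each party makes one pass over its set and keeps $O(r)$ counters. Alice uses time $O(|A|+r)$, and Bob uses expected time $O(b+|B|)$. The hidden constants are exponential in $m$. The variant in Theorem 6 adds the polynomial-time decoding of an error-correcting code.

### 3.5 SECURITY

Let $\pi^i_\ell$ be the Binomial$(\ell,p_i)$ mass function, so that $\Lambda_\ell=\pi^1_\ell/\pi^0_\ell$. Let $\hat\pi_S(y)$ be the fraction of indices $j$ with $|S\cap E_j|=y$. We write $o_m(1)$ for a quantity that tends to zero as $m\to\infty$, uniformly in the inputs, $r$ and $b$.

**Lemma 2.** *For every $S\subset[n]$ we have $\frac1T\sum_jw_j(S)=1+o_m(1)$. If $|S|\le m+m^{0.7}$ and $J$ is selected for $S$, then the law of $|S\cap E_J|$ is within total variation $o_m(1)$ of $\pi^1_{|S|}$.*

*Proof.* Let $\ell=|S|$. Lemma 11 gives
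$$\sum_y|\hat\pi_S(y)-\pi^0_\ell(y)|\min\{\Lambda_\ell(y),W\}\le m^{-4}(n+2)=o_m(1).\tag{3}$$
The average weight is therefore $1-\alpha_\ell(1-z_\ell)+o_m(1)$, where
$$z_\ell=\sum_y\min\{\pi^1_\ell(y),W\pi^0_\ell(y)\}\in[0,1].$$

Suppose $\ell\le m+2m^{3/4}$. Under $\pi_\ell^1$, the variable $\log\Lambda_\ell$ has mean at most $mD+O(m^{3/4})$ and variance $O(m)$. Chebyshev's inequality gives $z_\ell=1-o_m(1)$. For larger $\ell$ we have $\alpha_\ell=o_m(1)$. This proves the first claim.

If $\ell\le m+m^{0.7}$, then both $\alpha_\ell$ and $z_\ell$ are $1-o_m(1)$. The second claim now follows from (3). □

**Theorem 3.** *For all sufficiently large $m$, the protocol is $\epsilon$-differentially private for every value of the public hash.*

*Proof.* The number of dummies is $\zeta$-differentially private. Condition on this number and on the dummies' positions.

Adding or removing an element of $B$ changes at most one $S_i$, and changes it by one slot. This multiplies $\min\{\Lambda,W\}$ by a factor in $[e^{-\gamma},e^\gamma]$. It multiplies each of $\alpha_\ell$ and $1-\alpha_\ell$ by a factor in $[e^{-\zeta},e^\zeta]$. By Lemma 2, for large $m$ the normalizing constant changes by a factor of at most $e^\zeta$. The selections are therefore $(\gamma+2\zeta)$-differentially private.

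Given the selections, $|f|\le1$, so $\lfloor\Sigma_1\rfloor$ has sensitivity one and $M$ is $\zeta$-differentially private. Composition gives $\gamma+4\zeta=\epsilon$. □

### 3.6 UTILITY

**Theorem 4.** *Fix a strictly admissible $v$ and $\eta>0$. For every sufficiently large $m$ there is an $r_0$ such that the following holds whenever $r\ge r_0$ and $b\ge rm$. The message takes at most $\sigma b(D(v)+\eta)$ nats, and for all $A$ and all $B$ with $|B|\le b$,*
$$\mathbf E(\hat K-K)^2\le\frac1\sigma\Big[(|A|-K)v_0+K(1-K/b)(v_1+1-\sigma)+\eta|A|\Big].\tag{4}$$

*Proof.* The length bound follows from $\log T=m(D+o_m(1))$. In the rest of the proof, constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $m$.

Let $\Sigma_2=\sum_{x\in B^+}f(x)^2$. We first show that, with probability $1-e^{-\Omega(r)}$, we have $|G|,|G'|\le r$ and
$$\frac{\Sigma_1}{rm}=p_1-p_0+o_m(1),\qquad\frac{\Sigma_2}{rm}=p_1(1-p_1)+(p_1-p_0)^2+o_m(1).\tag{5}$$

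Note that $|b'-b|\le|G|$. Except with probability $e^{-\Omega(r)}$, we have $|G|,|G'|\le r$ and the number of retained elements of $B^+$ is within $2r$ of $rm$. Condition on this number.

Each block then has load within $m^{2/3}$ of $m$ with probability $1-o_m(1)$. Moving one element affects two loads. By McDiarmid's inequality, all but an $o_m(1)$ fraction of the blocks have such a load, except with probability $e^{-\Omega(r)}$.

Given the loads, the blocks are independent. A block with such a load has a slot collision with probability $o_m(1)$, since $n=m^3$. By Lemma 2, with probability $1-o_m(1)$ it has no collision and its marked fraction is within $m^{-1/3}$ of $p_1$. By Hoeffding's inequality, blocks with all these properties contain all but $o_m(1)rm$ of the retained elements, except with probability $e^{-\Omega(r)}$. Since $|E_j|/n=p_0+o_m(1)$, this proves (5).

Let $\mathcal G$ be generated by $G,G'$, the selections, and the *multiset* of positions of $B^+$. The event just described is $\mathcal G$-measurable; call it $\mathcal E$. On $\mathcal E$, the clipping of $M$ is inactive and $M=\sigma b(p_1-p_0+o_m(1))$.

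Condition on $\mathcal G$. The scores of $A\setminus B$ are independent, with mean zero and variance $\sigma(p_0(1-p_0)+o_m(1))$. Bob's message depends on positions only through their multiset. So, independently of those scores, the scores of $A\cap B$ form a uniform sample of size $K$, without replacement, from the $b'$ scores of $B^+$.

Thus $X=\sum_{x\in A}f(x)$ has conditional mean $K\Sigma_1/b'$. Its conditional variance is
$$(|A|-K)\sigma\big(p_0(1-p_0)+o_m(1)\big)+K\,\frac{b'-K}{b'-1}\left(\frac{\Sigma_2}{b'}-\frac{\Sigma_1^2}{b'^2}\right).$$
On $\mathcal E$, the last bracket is $\sigma[p_1(1-p_1)+(1-\sigma)(p_1-p_0)^2+o_m(1)]$, and $(b'-K)/(b'-1)=1-K/b+o_m(1)$. Now write
$$\frac{bX}M-K=\frac bM\left(X-\frac{K\Sigma_1}{b'}\right)+\frac KM\left(\frac{b\Sigma_1}{b'}-M\right).\tag{6}$$
On $\mathcal E$, the first term has conditional mean zero. Its conditional variance is the right side of (4) with $o_m(1)$ in place of $\eta$.

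The second term is $\mathcal G$-measurable. On $\mathcal E$ its absolute value is at most $K(|G|+|G'|+1)/M$, so it contributes $O(|A|/(\sigma r))$ to the mean square.

Clipping $\hat K$ only reduces the error. Off $\mathcal E$ the squared error is at most $|A|b=rm|A|/\sigma$, and this has probability $e^{-\Omega(r)}$. Taking $m$ large and then $r$ large gives (4). □

**Corollary 5.** *In the setting of Theorem 4, there is a constant $L$, depending only on $v,\epsilon,m$, such that for $1\le t\le r$,*
$$\mathbf P\left\{|\hat K-K|>L\left(\sqrt{|A|t/\sigma}+t/\sigma\right)\right\}\le Le^{-t/L}.$$

*Proof.* On $\mathcal E$, apply Bernstein's inequality conditionally to the first term of (6). The summands are bounded, and their second moments total $O(\sigma|A|)$. The second term of (6) is $O((|G|+|G'|+1)/\sigma)$, and $G,G'$ have exponential tails. □

When the overlap is large and roughly known, the message can be shortened.

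**Theorem 6.** *Fix also $\kappa'>0$, and suppose $\kappa'\max(a,b)\le k\le\min(a,b)$. For large $m$ and $r\ge r_0$, an $\epsilon$-differentially private variant of the protocol sends at most $\sigma(\Gamma(v)+\eta b)$ nats. It satisfies (4) whenever $|A|\le a$, $|B|\le b$ and $|K-k|\le b/m$.*

*Proof.* For decoding only, Alice pads her set to $a$ elements with dummies. Let $S_i'$ be her occupied slots in block $i$, and let $\bar p=p_0+(k/a)(p_1-p_0)$. Call $j$ a *candidate* in block $i$ if
$$|S_i'\cap E_j|\ge(\bar p-m^{-1/4})|S_i'|.$$
Suppose $|S'_i|$ is within $2m^{2/3}$ of $ma/b$. By Lemma 11 and the Chernoff bound, the number of candidates is at most
$$T\left(2e^{-|S_i'|\,d(\bar p-m^{-1/4}\|p_0)}+1/W\right)\le T',\qquad\text{where } T'=e^{m(\Gamma(v)/b+o_m(1))}.$$
In place of $J_i$, Bob sends its image under a public random function into $\lceil mT'\rceil$ values, chosen independently for each block. Alice guesses a candidate with that image.

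Consider a block whose numbers of common, Alice-only and Bob-only elements are within $m^{2/3}$ of $mk/b$, $m(a-k)/b$ and $m(b-k)/b$ respectively. With probability $1-o_m(1)$, there is no slot collision and Bob's marked fraction is $p_1+O(m^{-1/3})$.

The common elements are a uniform subset of Bob's, and Alice's other elements have independent uniform slots. So her marked fraction is $\bar p+O(m^{-1/3})$ with probability $1-o_m(1)$. In that case $J_i$ is a candidate. Another candidate has the same image with probability at most $1/m$.

Apply the concentration argument used for (5) to the three loads. It shows that, except with probability $e^{-\Omega(r)}$, only an $o_m(1)$ fraction of Alice's guesses are wrong.

For every $\eta'>0$, there are binary linear codes of every large length with redundancy at most $\eta'$ that correct a fixed positive fraction of errors in polynomial time [Sipser and Spielman, 1996]. Fix $\eta'$ small before choosing $m$. Bob also sends the syndrome of the binary encoding of $(J_1,\dots,J_r)$, at a cost of $O(\eta'rm)$ nats.

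Alice then recovers every $J_i$ except with probability $e^{-\Omega(r)}$. Failure adds at most $|A|be^{-\Omega(r)}$ to the mean squared error, which is absorbed as before. The new message is a post-processing of the old one, so it is private. □

The next lemma allows $v$ to vary with the instance. This covers messages much shorter than the sets.

**Lemma 7.** *Fix $\epsilon$, and consider a sequence of instances and admissible pairs $v$ with $b/v_0\to\infty$. If $bD(v)\le C$, then there are $\epsilon$-differentially private $c$-bit protocols with*
$$\mathbf E(\hat K-K)^2\le(|A|-K)v_0+K(1-K/b)v_1+o(|A|v_0),$$
*uniformly over all $A$ and all $|B|\le b$.*

*Suppose instead that $\Gamma(v)\le C$, $k\le(1-\kappa)\min(a,b)$ and $\Delta=o(b)$. Then the same bound holds over inputs with $|A|\le a$, $|B|\le b$ and $|K-k|\le\Delta$.*

*Proof.* It suffices to show that every subsequence has a further subsequence on which, for each small $\eta$, the bound eventually holds with remainder $O(\eta|A|v_0)$. We may therefore assume that $v_0$, $v_1/v_0$ and $k/\max(a,b)$ converge, the first possibly to infinity.

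For the first claim we use Theorem 4. For the second we use Theorem 6 if $k/\max(a,b)$ has a positive limit. Otherwise
$$bD(v)-\Gamma(v)=O(k^2/(av_0))=o(\Gamma(v)),$$
and Theorem 4 suffices. It remains to choose a fixed pair $v'$ and the number of blocks.

Suppose $v\to\bar v$. Take $v'=(1+\eta)\bar v$, tolerance $\eta^2$, and $r=\lfloor b/m\rfloor$. Then $\sigma\to1$. By rescaling and (2), the message eventually takes at most $C$ nats, and (4) gives the error bound.

Suppose $v_0\to\infty$. Choose $\chi\in(1/\lambda,\lambda)$ within $\eta^2$ of $\lim v_1/v_0$. Choose $L\ge\eta^{-2}$ so large that $v'=(L,\chi L)$ is strictly admissible. Eventually
$$\nu_{v'}(t)/L=(1+O(\eta^2))\,\nu_v(t)/v_0\qquad\text{uniformly on }[0,1].$$
Take tolerance $\eta^2/L$ and $r=\lfloor(1-\eta)Lb/(mv_0)\rfloor$, which tends to infinity. The message takes at most $(1-\eta)(1+O(\eta^2))C\le C$ nats. Also $v_i'/\sigma=(1+O(\eta))v_i$ and $1/\sigma=O(\eta^2v_0)$. So (4) again gives the error bound. □

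### 3.7 OPTIMALITY

**Theorem 8 (Main theorem).** *Fix $\epsilon>0$ and $\kappa>0$. Consider a sequence of parameters $(N,a,b,c,k,\Delta,\delta)$ with*
$$0<k\le(1-\kappa)\min(a,b),\qquad\Delta=o(k),\qquad V=o(\Delta^2),\qquad \frac N{a+b}\to\infty,\qquad0\le\delta\le\frac1a .$$
*Among all $(\epsilon,\delta)$-differentially private one-message $c$-bit protocols, the least possible value of*
$$\max\left\{\mathbf E(\hat K-K)^2:\ |A|\le a,\ |B|\le b,\ |K-k|\le\Delta\right\}$$
*is $(1+o(1))V$. This value is attained with $\delta=0$.*

*Proof.* By (2), $V=\Omega(a)$. Hence $k\to\infty$ and $\Delta^2/k\to\infty$. A minimizer $v$ satisfies $b/v_0\asymp ab/V\to\infty$, since $V=o(k^2)$. Lemma 7 now gives the upper bound.

For the lower bound, consider protocols with maximum risk $R\le V$. We will extract from them an admissible pair $v$ with $\Gamma(v)\le C$ and $\mathcal V(v)\le R+o(V)$.

*Step 1: a prior.* Let $a_-=a-a^{2/3}$ and $b_-=b-b^{2/3}$. For $|z-k|\le\Delta/2$, draw the membership bits $(A_x,B_x)$ independently for $x\in[N]$ from the table
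$$P_{11}=\frac zN,\qquad P_{10}=\frac{a_--z}N,\qquad P_{01}=\frac{b_--z}N,\qquad P_{00}=1-P_{11}-P_{10}-P_{01}.$$
Let $\Pi$ consist of the public string and the message. Let $g(A,\Pi)$ be Alice's output, averaged over her coins and clipped to $[k-\Delta,k+\Delta]$. Put $\xi=g-K$.

When $|K-z|>\Delta/2$ we have $|\xi|\le4|K-z|$. Since $\mathbf E(K-z)^4=O(k^2)$, this event contributes $O(k^2/\Delta^2)=o(k)$ to $\mathbf E\xi^2$. Otherwise $|\xi|\le2\Delta$, and a size bound fails with probability $e^{-\Omega(k^{1/3})}$. Therefore, uniformly in $z$,
$$\mathbf E\xi^2\le R+o(V).\tag{7}$$
The bias $\beta(z)=\mathbf E\xi$ is a polynomial in $z$, and it is $o(\Delta)$ throughout an interval of length $\Delta$. By the mean value theorem, we can fix $z$ with $\beta'(z)=o(1)$.

*Step 2: two orthogonal directions.* Let $O_x=(\Pi,A_{<x},B_{>x})$, and let $P^x$ be the conditional table of $(A_x,B_x)$ given $O_x$. For a $2\times2$ table $P$, put $H(P)=(\sum_{ij}1/P_{ij})^{-1}$, which is zero if an entry vanishes. Define
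$$Y_x=\frac{(-1)^{A_x+B_x}H(P)}{P_{A_xB_x}},\qquad Z_x=\frac{(-1)^{A_x+B_x}H(P^x)}{P^x_{A_xB_x}} .$$
For any function $\varphi$ of two bits,
$$\mathbf E[\varphi(A_x,B_x)Z_x\mid O_x]=H(P^x)\sum_{i,j}(-1)^{i+j}\varphi(i,j).\tag{8}$$
In particular, $Z_x$ has mean zero given $(O_x,A_x)$, and also given $(O_x,B_x)$.

Given $B_{>x}$, the bits $A_{>x}$ are independent of $(\Pi,A_{\le x},B_{\le x})$. Given $B_x$, the bit $A_x$ is independent of $(\Pi,A_{<x},B_{-x})$. Hence
$$\mathbf E[Z_x\mid\Pi,A,B_{>x}]=0,\qquad\mathbf E[Z_x\mid\Pi,A_{<x},B]=0.$$
So $Z_x$ is orthogonal to $g$, to every function of $(A_y,B_y)$ with $y\ne x$, and to $Z_y$ for $y<x$.

Put $Y=\sum_xY_x$, $Z=\sum_xZ_x$, $F=NH(P)$ and $\hat F=\sum_x\mathbf EH(P^x)$. These orthogonality relations and (8) give
$$\mathbf EY^2=F,\qquad\mathbf EZ^2=\mathbf EYZ=\mathbf EKZ=\hat F,\qquad \mathbf E\xi Z=-\hat F.$$
The derivative of the log-likelihood in $z$ is $Y/F$, so $\mathbf E\xi Y=F\beta'(z)$.

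Let $Q_j$ be the law of $(x,O_x)$ given $B_x=j$, where $x$ is uniform in $[N]$. Let $q_j$ be its density. The bits at other coordinates are independent of $B_x$, so privacy implies
$$\int(q_1-\lambda q_0)_+\le\delta,\qquad\int(q_0-\lambda q_1)_+\le\delta.\tag{9}$$
Put $h_j=N(1/P_{0j}+1/P_{1j})^{-1}$. Then $h_0\sim a-k$, $h_1\sim k(1-k/b)$ and $h_0+h_1\le a$. The posterior table is proportional to $P_{ij}q_j$, so
$$F=\frac{h_0h_1}{h_0+h_1}\asymp k,\qquad\hat F=\int\frac{h_0h_1q_0q_1}{h_0q_0+h_1q_1}\ge F\int\min(q_0,q_1)\ge\frac{1-\delta}\lambda F .$$
Thus $\mathbf E\xi(Y-Z)=\hat F+F\beta'(z)=(1+o(1))\hat F$. This is positive, so $Y\neq Z$ and $F>\hat F$. Bessel's inequality for the orthogonal variables $Z$ and $Y-Z$ gives
$$\mathbf E\xi^2\ge\hat F+(1-o(1))\frac{\hat F^2}{F-\hat F}\ge(1-o(1))\,U,\qquad U:=\frac{F\hat F}{F-\hat F}.\tag{10}$$

*Step 3: a pair of variances.* Let $\psi=h_1q_1/(h_0q_0+h_1q_1)\in[0,1]$. Write $\mathbf E_j$ and $\mathrm{Var}_j$ for moments under $Q_j$. Direct calculation gives
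$$\mathbf E_0\psi=\frac{\hat F}{h_0},\qquad\mathbf E_1(1-\psi)=\frac{\hat F}{h_1},\qquad h_0\mathbf E_0\psi^2+h_1\mathbf E_1(1-\psi)^2=\hat F.$$
So $\mu:=\mathbf E_1\psi-\mathbf E_0\psi=1-\hat F/F$ lies in $(0,1]$, and $h_0\mathrm{Var}_0\psi+h_1\mathrm{Var}_1\psi=\hat F\mu$.

Put $\phi=(\psi-\mathbf E_0\psi)/\mu$ and $v_j=\mathrm{Var}_j\phi$. Then $\mathbf E_j\phi=j$, $|\phi|\le1/\mu$, and
$$h_0v_0+h_1v_1=\hat F/\mu=U.$$
By (7) and (10), $\mathcal V(v)\le R+o(V)$. Moreover, for every real $t$, the possibly signed density $q_t=(1-t)q_0+tq_1$ satisfies
$$\int(\phi-t)^2q_t=\nu_v(t).\tag{11}$$

*Step 4: privacy.* We have $q_{-s}=s(\lambda q_0-q_1)$ and $q_{1+s}=s(\lambda q_1-q_0)$. By (9) and (11), both $\nu_v(-s)$ and $\nu_v(1+s)$ are at least $-O(\delta/\mu^2)$.

Let $\bar v=\max(v_0,v_1)$. Since $U=O(V)=o(k^2)$, $U\le a\bar v$ and $\hat F=\Omega(k)$,
$$\delta/\mu^2=\delta U^2/\hat F^2=o(\delta a\bar v)=o(\bar v).$$
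Adding the same amount $o(\bar v)$ to both coordinates therefore gives an admissible pair $v'$. By Lemma 1, both of its coordinates are at least $\bar v/\lambda$. Hence $v'_j=(1+o(1))v_j$.

*Step 5: communication.* By the chain rule and independence across coordinates,
$$C\ge I(B;\Pi\mid A)=\sum_xI(B_x;\Pi\mid A,B_{>x})\ge\sum_xI(B_x;O_x\mid A_x).$$
The last sum equals $N\sum_i(P_{i0}+P_{i1})I_{\tau_i}$. Here $\tau_i=P_{i1}/(P_{i0}+P_{i1})$, and $I_\tau$ is the mutual information of the channel $(Q_0,Q_1)$ with a Bernoulli$(\tau)$ input.

The second derivative of $q_t\log q_t$ in $t$ is $(q_1-q_0)^2/q_t$. Integrating twice gives
$$I_\tau=\int_0^1\min\{t(1-\tau),\tau(1-t)\}\,\mathcal J(t)\,dt,\qquad\mathcal J(t)=\int\frac{(q_1-q_0)^2}{q_t}.$$
Since $\int(\phi-t)(q_1-q_0)=1$, Cauchy–Schwarz and (11) give $\mathcal J(t)\ge1/\nu_v(t)\ge1/\nu_{v'}(t)$. Therefore
$$C\ge\int_0^1\frac{\sum_i\min\{tNP_{i0},(1-t)NP_{i1}\}}{\nu_{v'}(t)}\,dt .$$
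For $t\ge\tau_0$, the numerator is
$$(b_--z)(1-t)+\min\{(a_--z)t,\ z(1-t)\}=(1+o(1))\,\omega(t),$$
uniformly in $t$. Since $\tau_0=o(1)$, (2) shows that $[0,\tau_0]$ contributes only $o(\Gamma(v'))$ to $\Gamma(v')$. Thus $\Gamma(v')\le(1+o(1))C$.

Rescaling $v'$ by $1+o(1)$ makes it feasible for the program in Lemma 1. We conclude that $V\le(1+o(1))\mathcal V(v')\le R+o(V)$. □

We now remove the promise. Let $\gamma_*$ be the largest number in $(0,\epsilon]$ with $b\gamma_*\tanh(\gamma_*/2)\le C$. Put
$$v_*=\frac1{4\sinh^2(\gamma_*/2)},\qquad v^\circ=\min\{v_0: v\text{ admissible},\ bD(v)\le C\}.$$

**Corollary 9.** *Fix $\epsilon>0$.*

*(i) If $b,c\to\infty$, there are $\epsilon$-differentially private $c$-bit protocols such that, for all $A$ and all $|B|\le b$,*
$$\mathbf E(\hat K-K)^2\le(1+o(1))|A|v_*\le(1+o(1))|A|\max\{\epsilon^{-2},\ b/(2C)\}.$$

*(ii) Suppose $av_*=o(\min(a,b)^2)$, $N/(a+b)\to\infty$ and $\delta\le1/a$. Let $R^*$ be the minimax mean squared error of $(\epsilon,\delta)$-differentially private one-message $c$-bit protocols over all $|A|\le a$, $|B|\le b$. Then $v_*\le\frac{2+e^\epsilon}3v^\circ$, and*
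$$(1-o(1))\,av^\circ\le R^*\le(1+o(1))\min\left\{av_*,\ \big(a+b\sinh^2(\epsilon/2)\big)v^\circ\right\}.$$
*Moreover, $R^*\sim av_*$ if $a=o(b)$, and $R^*\sim av^\circ$ if $b=o(a)$.*

*Proof.* The pair $(v_*,v_*)$ corresponds to $p_1=1-p_0=e^{\gamma_*}/(1+e^{\gamma_*})$. It is admissible and has $D=\gamma_*\tanh(\gamma_*/2)$. Also
$$4\sinh^2(\gamma_*/2)\ge\gamma_*^2\ge2\gamma_*\tanh(\gamma_*/2).$$
Lemma 7 gives (i).

The hypotheses of (ii) imply $b/v^\circ\ge b/v_*\to\infty$. Apply Lemma 7 to a pair attaining $v^\circ$. The remaining upper bound follows from $v_1\le\lambda v_0$ and
$$a-K+\lambda K(1-K/b)\le a+\frac{b(\lambda-1)^2}{4\lambda}=a+b\sinh^2(\epsilon/2).$$

For the lower bound, choose $k=o(\min(a,b))$ and $\Delta=o(k)$ with $av_*=o(\Delta^2)$. Since $V\le av_*$, Theorem 8 applies. Since $k=o(b)$, we have $\Gamma(v)\ge(1-o(1))bD(v)$ for all admissible $v$. Rescaling gives $V\ge(1-o(1))av^\circ$. This also settles the case $b=o(a)$.

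We claim that there is a $\theta\le1/3$, bounded away from zero, such that every admissible $v$ with $bD(v)\le C$ satisfies
$$(1-\theta)v_0+\theta v_1\ge v_*.\tag{12}$$
If $\gamma_*=\epsilon$, then $v_*=\lambda s^2$, and Lemma 1 allows $\theta=1/3$.

Otherwise $bD(v_*,v_*)=C$. Let $\nu_*(t)=v_*+t(1-t)$. Convexity gives $1/\nu_v\ge1/\nu_*-(\nu_v-\nu_*)/\nu_*^2$. Integrating against $1-t$ yields (12) with
$$\theta=\frac{\int_0^1t(1-t)\nu_*^{-2}\,dt}{\int_0^1(1-t)\nu_*^{-2}\,dt}=\frac{2\int_0^1t(1-t)\nu_*^{-2}\,dt}{\int_0^1\nu_*^{-2}\,dt}.$$
This is bounded away from zero by (2). Since $\nu_*^{-2}$ is a decreasing function of $t(1-t)$, Chebyshev's association inequality gives $\theta\le2\int_0^1t(1-t)\,dt=1/3$. The claim follows.

Combining (12) with $v_1\le\lambda v_0$ gives $v_*\le(2+\lambda)v^\circ/3$.

Finally, if $a=o(b)$, apply Theorem 8 with $k=\theta a$ and a width $\Delta=o(a)$ satisfying $av_*=o(\Delta^2)$. Again $k=o(b)$, so rescaling and (12) give $V\ge(1-o(1))av_*$. □

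## 4 DISCUSSION

Purcell et al. are mainly interested in messages much shorter than the sets. When $C=o(b)$, (2) shows that $v_0\to\infty$, and the program reduces to one variable:
$$V\sim\frac1C\min_{e^{-\epsilon}\le\chi\le e^\epsilon}\big(a-k+\chi k(1-k/b)\big)\int_0^1\frac{\omega(t)\,dt}{1-t+\chi t}.$$
The choice $\chi=1$ gives $ab(1-\rho^2)^2/(2C)$, where $\rho=k/\sqrt{ab}$. This has the same form as the local upper bound of Hadar et al. [2019]. In this regime, $\epsilon$ only limits how asymmetric the marking may be.

Consider the example of Purcell et al., with $a=b=10^9$, $k=a/2$ and $\epsilon=0.05$. They send $512$ counters of $64$ bits and obtain a standard error of about $0.05a$. With the same number of bits, the pair $(v_*,v_*)$, which needs no promise, gives about $0.0041a$. With the promise, $\sqrt V\approx0.0035a$. For equal sizes and this $\epsilon$, the two bounds in Corollary 9(ii) differ by a factor below $1.0007$.

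These numbers are values of asymptotic formulas. Our proofs need a large $m$, and the number of splits is exponential in $m$. We do not claim that this construction reaches them at practical cost. Shorter counters would also narrow the gap for the earlier protocol.

## 5 FUTURE WORK

Three questions remain open. The first is the exact worst-case constant without a promise when $a$ and $b$ are comparable, where Corollary 9 can leave a gap. The second is the corresponding constant when Alice may also send private messages; our lower bound assumes that she sends none. The third is whether structured families of splits can approach (1) with practical running times while retaining pure privacy.

## A DIFFERENTIAL PRIVACY

**Definition 10.** Let $\Pi(B)$ be the public string together with Bob's message on input $B$. A protocol is *$(\epsilon,\delta)$-differentially private* if
$$\mathbf P\{\Pi(B)\in\mathcal S\}\le e^\epsilon\,\mathbf P\{\Pi(B')\in\mathcal S\}+\delta$$
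for every event $\mathcal S$ and all $B,B'\subset[N]$ with $|B\triangle B'|=1$. It is *$\epsilon$-differentially private* if this holds with $\delta=0$.

We use three standard facts [Dwork and Roth, 2014]. Post-processing preserves privacy. Pure privacy parameters add under adaptive composition. Adding noise with mass proportional to $e^{-\zeta|g|}$ to an integer query of sensitivity one is $\zeta$-differentially private.

## B CONCENTRATION INEQUALITIES

We use the following standard bounds.

- **Bernstein.** A sum of independent variables, each within $L$ of its mean and with total variance $\varsigma^2$, deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/(2\varsigma^2+2Lt/3))$. The bound for sampling with replacement also holds without replacement [Hoeffding, 1963, Theorem 4].
- **McDiarmid [1989].** If changing any one of $h$ independent arguments changes a function by at most $L$, the corresponding probability is at most $2\exp(-2t^2/(hL^2))$. Hoeffding's inequality is the special case of a sum.
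- **Chernoff.** For $q\ge p$, we have $\mathbf P\{\mathrm{Binomial}(\ell,p)\ge q\ell\}\le e^{-\ell d(q\|p)}$.

**Lemma 11.** *For all sufficiently large $m$, there are $E_1,\dots,E_T\subset[n]$ such that $\big||E_j|/n-p_0\big|\le m^{-1/2}$ for every $j$, and*
$$|\hat\pi_S(y)-\pi^0_{|S|}(y)|\le m^{-4}\left(\pi^0_{|S|}(y)+1/W\right)$$
*for every $S\subset[n]$ and $0\le y\le|S|$.*

*Proof.* Put each slot in each $E_j$ independently with probability $p_0$. By Hoeffding's inequality, the first condition fails with probability at most $2Te^{-2m^2}$. This is $o_m(1)$ because $T=e^{O(m)}$.

For fixed $S$ and $y$, the variable $T\hat\pi_S(y)$ is Binomial$(T,\pi^0_{|S|}(y))$. By Bernstein's inequality, the second condition fails with probability at most
$$2\exp\left(-\frac{Tm^{-8}}{3W}\right)\le2e^{-m^4/3}.$$
There are at most $2^{m^3}(m^3+1)$ pairs $(S,y)$, so a union bound completes the proof. □

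## References

B. Barak, M. Braverman, X. Chen, and A. Rao. How to compress interactive communication. *STOC*, 2010.

C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 2014.

V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. arXiv:2102.12099, 2021.

A. Guo and J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. arXiv:2602.00906, 2026.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

I. Haitner, N. Mazor, J. Silbak, and E. Tsfadia. On the complexity of two-party differential privacy. *STOC*, 2022.

J. Hehir, D. Ting, and G. Cormode. Sketch-Flip-Merge: Mergeable sketches for private distinct counting. arXiv:2302.02056, 2023.

Q. Hillebrand, V. Suppakitpaisarn, and T. Shibuya. Communication-efficient publication of sparse vectors under differential privacy. arXiv:2506.20234, 2025.

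W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li. Universal exact compression of differentially private mechanisms. arXiv:2405.20782, 2024.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, and S. Vadhan. The limits of two-party differential privacy. *FOCS*, 2010.

F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. arXiv:2004.11197, 2020.

R. Pagh and S. Sejer. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760, 2026.

R. Pagh and N. M. Stausholm. Efficient differentially private $F_0$ linear sketching. *ICDT*, 2021.

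R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? *PODS*, 2014.

S. Patel, G. Persiano, J. Y. Seo, and K. Yeo. Differentially private set representations. *NeurIPS*, 2024. arXiv:2501.16680.

M. Purcell, Y. Li, and K. S. Ng. Split, count, and share: A differentially private set intersection cardinality estimation protocol. *UAI*, PMLR 216:1684–1694, 2023.

A. Shah, W.-N. Chen, J. Ballé, P. Kairouz, and L. Theis. Optimal compression of locally differentially private mechanisms. *AISTATS*, 2022.

M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 1996.

S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 1965.

A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 1976.

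Z. Zhang and T. Berger. Estimation via compressed information. *IEEE Transactions on Information Theory*, 1988.
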